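# Exceptional Sets for Strong Stationarity in Nonsmooth Optimization Problems with Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** MPEC-calm local minimizers of a locally Lipschitz program with $l$ complementarity constraints are known to be M-stationary. We shift one side of these constraints by $r\in\mathbb R^l$ and call $r$ exceptional if some such minimizer is not strongly stationary. We prove that a set is contained in the exceptional set of some program exactly when it is a countable union of sets satisfying a monotone twisted cone condition. These sets are null and meagre, and countable for $l=1$, but for $l\ge2$ they can have Hausdorff dimension $l$. For directionally differentiable constraints and the Michel-Penot subdifferential, the answer is instead the sets covered by countably many Lipschitz graphs in nonnegative directions. Finally, for $l\ge2$ and without a constraint qualification, even the Fritz John form of strong stationarity can fail at some local minimizer for every shift.

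*Keywords:* Equilibrium constraints, strong stationarity, calmness, linear subdifferential, Michel-Penot subdifferential, Hausdorff dimension

*Mathematics Subject Classification:* 90C33, 90C46, 49J52

## 1. Introduction

We study the following family of mathematical programs with equilibrium constraints, indexed by $p=(r,s)\in\mathbb R^l\times\mathbb R^l$:
$$
\mathrm{MPEC}(p)\qquad \min f(z)\quad\text{s.t.}\quad g(z)\le0,\quad h(z)=0,\quad 0\le G(z)+r\ \perp\ H(z)+s\ge0 .
$$
All data are locally Lipschitz on $\mathbb R^n$.

For smooth constraints, Ye [17] and Flegel and Kanzow [4] derived M-stationarity of local minimizers under weak qualifications. Movahedian and Nobakhtian [10] treated Lipschitz data by means of Treiman's linear subdifferential. They obtained M-stationarity in terms of the Michel-Penot subdifferential, in Fritz John form under the distance intersection property (DIP) and in Karush-Kuhn-Tucker form under MPEC-calmness.

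Strong stationarity asks in addition that both multipliers of each biactive pair be nonnegative. For smooth data it follows from the linear independence qualification MPEC-LICQ [11], which Scholtes and Stöhr [12] showed to be generic for sufficiently smooth problems. See [1] for a recent analogue for abs-smooth problems. Neither step is available for Lipschitz data. Sard's theorem fails [16], and Ye and Zhang [18] showed that MPEC-LICQ does not imply strong stationarity when the objective is nonsmooth.

In this paper we determine how often the M-stationarity obtained in [10] cannot be improved to strong stationarity. We fix $s$ and call $r$ exceptional if some MPEC-calm local minimizer is not strongly stationary. The exceptional set is always a countable union of *sets with exits*. This means that each point of the set starts a monotone curve that moves away from the set at a linear rate.

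Conversely, every such union is contained in the exceptional set of a single program, which satisfies both qualifications of [10] at all local minimizers. For $l\ge2$ this yields exceptional sets of full Hausdorff dimension. The result is the same for the linear, Mordukhovich, Michel-Penot and Clarke subdifferentials.

The choice of subdifferential matters when $h,G,H$ are directionally differentiable. For the two convex subdifferentials the largest possible dimension drops to $l-1$. For the two nonconvex ones it remains $l$ when $l\ge2$, even if $G$ and $H$ are coordinate functions.

For the Fritz John form, (DIP) gives strong stationarity for almost every $r$. If $l=1$, the Michel-Penot version needs no qualification outside a countable set of $r$. If $l\ge2$, it can fail without a qualification for every $(r,s)$, with constraints of any prescribed finite smoothness.

Our upper bounds compare minimizers for different shifts, in the spirit of Clarke's use of a monotone value function [2]. The exit condition is a monotone version of John's twisted cone condition [7].

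Section 2 collects definitions and known results. Section 3 proves the upper bounds, and Section 4 contains the constructions. Section 5 combines them.

## 2. Preliminaries

We write $\|\cdot\|$ and $d_C$ for the Euclidean norm and distance, and $|\cdot|$ and $\operatorname{dist}$ for the maximum norm and its distance. The vector of ones is $\mathbf 1$, and $x^\pm=\max\{\pm x,0\}$. Inequalities and monotonicity of vectors are understood coordinatewise.

**Definition 2.1.** Let $\varphi$ be Lipschitz near $z$. The *linear subdifferential* $\partial_{\rm lin}\varphi(z)$ is the closure of the set of limits of sequences $v_k$ of the following two kinds. Either all $v_k$ are proximal subgradients of $\varphi$ at $z$, or there are $C,\delta>0$ and $x_k\to z$, $x_k\ne z$, with
$$
\varphi(x_k+e)\ge\varphi(x_k)+\langle v_k,e\rangle-\frac{C\|e\|^2}{\|x_k-z\|}\qquad\text{for }\|e\|\le\delta\|x_k-z\|.
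$$
The *Michel-Penot subdifferential* $\partial_\diamond\varphi(z)$ is the compact convex set with support function
$$
\varphi^\diamond(z;v)=\sup_u\limsup_{t\downarrow0}\frac{\varphi(z+tu+tv)-\varphi(z+tu)}t .
$$

Let $\partial_M$ and $\partial_C$ be the Mordukhovich and Clarke subdifferentials. Then $\partial_{\rm lin}\subseteq\partial_M\cap\partial_\diamond$ and $\partial_M\cup\partial_\diamond\subseteq\partial_C$. Both $\partial_\diamond$ and $\partial_C$ commute with multiplication by real scalars.

We need the following consequences of Treiman's calculus [13, 14, 15], as collected in [10, Theorems 2.6, 2.7 and 2.10–2.12].

**Theorem 2.2.** *Let $\varphi,\varphi_1,\dots,\varphi_N$ be locally Lipschitz.*

(a) *If $\Lambda\subset\mathbb R^N$ is nonempty, compact and convex, then*
$$
\partial_{\rm lin}\Big(\max_{\lambda\in\Lambda}\sum_i\lambda_i\varphi_i\Big)(z)\subseteq\bigcup_{\lambda\in\Lambda}\sum_i\partial_{\rm lin}(\lambda_i\varphi_i)(z).
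$$

(b) *If $z\in Z=\varphi^{-1}(0)$ and $0\notin\partial_{\rm lin}\varphi(z)\cup\partial_{\rm lin}(-\varphi)(z)$, then $\partial_{\rm lin}d_Z(z)\subseteq\bigcup_{\lambda\in\mathbb R}\partial_{\rm lin}(\lambda\varphi)(z)$.*

Put $F=(G,H)$, $Z_j=h_j^{-1}(0)$ and
$$
\mathcal C=\{(\xi,\eta)\in\mathbb R^l_+\times\mathbb R^l_+:\xi^T\eta=0\},\qquad \rho_p(y)=\operatorname{dist}(F(y)+p,\mathcal C).
$$
Let $\Omega(p)$ be the feasible set of MPEC$(p)$. At $z\in\Omega(p)$ let $I=\{i:g_i(z)=0\}$. Divide the pairs into the index sets $\alpha$, where only $G_i+r_i$ vanishes, $\gamma$, where only $H_i+s_i$ vanishes, and $\beta$, where both vanish.

**Definition 2.3.** Let $\partial$ be one of the four subdifferentials. A point $z\in\Omega(p)$ is *FJ strongly stationary* for $\partial$ if there are multipliers, not all zero, such that
$$
0\in\lambda^f\partial f(z)+\sum_{i\in I}\lambda^g_i\partial g_i(z)+\sum_j\partial(\lambda^h_jh_j)(z)+\sum_{i=1}^l\big[\partial(-\lambda_i^GG_i)(z)+\partial(-\lambda_i^HH_i)(z)\big],
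$$
$$
\lambda^f\ge0,\quad\lambda^g\ge0,\quad\lambda^G_\gamma=0,\quad\lambda^H_\alpha=0,\quad\lambda^G_\beta\ge0,\quad\lambda^H_\beta\ge0 .
$$
It is *strongly stationary* if one can take $\lambda^f=1$.

Next we recall the two qualifications of [10]. A local minimizer $z$ is *MPEC-calm* if, for some $\mu$, we have $f(z)\le f(y)+\mu|(u,v,w)|$ whenever $y-z$ and $(u,v,w)$ are small and
$$
g(y)+u\le0,\qquad h(y)+v=0,\qquad F(y)+p+w\in\mathcal C .
$$
Equivalently, for some integer $\mu\ge1$ and all $y$ near $z$,
$$
f(z)\le f(y)+\mu\Big(\sum_i g_i^+(y)+\sum_j|h_j(y)|+\rho_p(y)\Big).\tag{1}
$$

For (DIP), consider in the space of $(y,\zeta)\in\mathbb R^n\times\mathbb R^{2l}$ the sets $Z_j\times\mathbb R^{2l}$, the $2l$ sets $\{F_i(y)+p_i=\zeta_i\}$, and $\mathbb R^n\times\mathcal C$. We say that $z$ *satisfies* (DIP) if, near $(z,F(z)+p)$, the distance to their intersection is at most a constant times the largest of the distances to the individual sets.

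Applied at $(y,F(y)+p)$, this bounds the distance from $y$ to $\{h=0,\ F+p\in\mathcal C\}$. Exact penalization [3] therefore gives, at a local minimizer satisfying (DIP),
$$
0\le\max\{f(y)-f(z),\ g_i(y)\ (i\in I)\}+\mu\Big(\sum_jd_{Z_j}(y)+\rho_p(y)\Big)\tag{2}
$$
for some integer $\mu\ge1$ and all $y$ near $z$.

**Definition 2.4.** The *exceptional set* $\Sigma_\partial$ consists of those $p$ for which MPEC$(p)$ has an MPEC-calm local minimizer that is not strongly stationary for $\partial$. We put $\Sigma^0_\partial=\{r:(r,0)\in\Sigma_\partial\}$.

Any other fixed $s$ can be absorbed into $H$. Of the four exceptional sets, $\Sigma_C$ is the smallest and $\Sigma_{\rm lin}$ is the largest.

**Definition 2.5.** Let $E,T\subseteq\mathbb R^d$. We say that $E$ *escapes from* $T$ if there is $\varepsilon\in(0,1]$ such that every point of $E$ starts a nonincreasing curve $c:[0,\varepsilon]\to\mathbb R^d$, 1-Lipschitz for $|\cdot|$, with
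$$
\operatorname{dist}(c(t),T)\ge\varepsilon t\qquad(0\le t\le\varepsilon).
$$
A set *has exits* if it escapes from itself. Let $\mathcal E_d$ be the class of countable unions of sets with exits. Let $\mathcal G_d$ be the class of sets covered by countably many graphs $\{w+\varphi(w)a:w\perp a\}$, where $a\in\mathbb R^d_+\setminus\{0\}$ and the Lipschitz function $\varphi$ may depend on the graph.

Both classes are closed under taking subsets.

**Proposition 2.6.** *Every set in $\mathcal E_d$ is Lebesgue null and meagre. The class $\mathcal E_1$ consists of the countable sets.*

*Proof.* Let $E$ have exits. For each point of $E$ and each $t\le\varepsilon$, an open ball of radius $\varepsilon t$ within distance $2t$ of that point misses $E$. Hence $E$ is nowhere dense, and it is null by the density theorem.

If $d=1$, the curve from $r\in E$ covers $[r-\varepsilon^2,r)$, so this interval misses $E$. Thus $E$ is countable. Conversely, a singleton has exits. □

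## 3. Strong stationarity under constraint qualifications

We first turn the absence of multipliers into a descent curve. The polar of a cone $K$ is denoted by $K^\circ$.

**Lemma 3.1.** *Let $\Phi$ be Lipschitz near $0$ with $\Phi(0)=0$, and let $K$ be a closed convex cone. Suppose $\partial_{\rm lin}\Phi(0)\cap(-K^\circ)=\emptyset$. Then there are $\varepsilon>0$ and a 1-Lipschitz curve $w$ on $[0,\varepsilon]$ such that*
$$
w(0)=0,\qquad w(t')-w(t)\in K\ \ (t\le t'),\qquad\Phi(w(t))\le-\varepsilon t .
$$

*Proof.* Let $L>0$ be a Lipschitz constant. Choose $\kappa\in(0,L)$ so that the compact set $\partial_{\rm lin}\Phi(0)$ has Euclidean distance greater than $8\kappa$ from $-K^\circ$. Put $\theta=\kappa/(4L)$.

*Claim.* There is $\delta>0$ such that, whenever $0<\tau\le\delta$ and $\|w\|\le\tau$, some $u\in K$ satisfies $\|u\|\le\theta\tau$ and $\Phi(w+u)\le\Phi(w)-\kappa\theta\tau$.

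Suppose this fails for $\tau_k\to0$ and points $w_k$. Write $\sigma=\theta\tau_k$, and let $u_k$ minimize $\Phi(w_k+u)+q(u)$ over $\|u\|\le\sigma$, where
$$
q(u)=\frac{L^2}{4\kappa\sigma}d_K(u)^2+\frac{8\kappa}\sigma\|u\|^2 .
$$
The projection of $u$ onto $K$ has norm at most $\sigma$, so $\Phi(w_k+u)\ge\Phi(w_k)-\kappa\sigma-Ld_K(u)$. Since $Ld\le\kappa\sigma+L^2d^2/(4\kappa\sigma)$, we obtain
$$
\Phi(w_k+u)+q(u)\ge\Phi(w_k)-2\kappa\sigma+8\kappa\|u\|^2/\sigma .
$$
Comparison with $u=0$ gives $\|u_k\|\le\sigma/2$.

Put $x_k=w_k+u_k$ and $v_k=-\nabla q(u_k)$. The gradient of $q$ is $C/\sigma$-Lipschitz with $C$ independent of $k$. Hence
$$
\Phi(x_k+e)\ge\Phi(x_k)+\langle v_k,e\rangle-C\|e\|^2/\sigma\qquad(\|e\|\le\sigma/2).
$$
Moreover $\|x_k\|\le2\sigma/\theta$ and $\|v_k\|\le L$. Pass to a subsequence along which $v_k$ converges and either all or none of the $x_k$ vanish. By Definition 2.1 the limit lies in $\partial_{\rm lin}\Phi(0)$. But $\nabla(d_K^2)$ takes values in $K^\circ$, so $d_{-K^\circ}(v_k)\le16\kappa\|u_k\|/\sigma\le8\kappa$. This contradiction proves the claim.

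Let $\tau_j=\delta(1-\theta)^j$ and fix $J$. Set $w=0$ on $[0,\tau_J]$. For $j=J-1,\dots,0$, obtain $w(\tau_j)$ from $w(\tau_{j+1})$ by the claim with $\tau=\tau_j$, and interpolate linearly. This curve is 1-Lipschitz, has increments in $K$, and satisfies $\Phi(w(\tau_j))\le-\kappa(\tau_j-\tau_J)$ for $j\le J$.

As $J\to\infty$, the Arzelà-Ascoli theorem gives a limit curve with $\Phi(w(\tau_j))\le-\kappa\tau_j$ for all $j$. For $t\in[\tau_{j+1},\tau_j]$ it satisfies $\Phi(w(t))\le-\kappa\tau_j+L\theta\tau_j\le-\kappa t/2$. Take $\varepsilon=\min\{\delta,\kappa/2\}$. □

Now fix $z\in\Omega(p)$ and $\mu\ge1$. Let $K_\beta=\{a\in\mathbb R^l_+:a_i=0\text{ for }i\notin\beta\}$, and define
$$
\begin{aligned}
R(y,a)&=\sum_{i\in\alpha\cup\beta}|G_i(y)+r_i-a_i|+\sum_{i\in\beta}(H_i(y)+s_i)^-+\sum_{i\in\gamma}|H_i(y)+s_i|,\\
\Phi(y,a)&=f(y)-f(z)+\mu\Big(\sum_{i\in I}g_i^+(y)+\sum_j|h_j(y)|+R(y,a)\Big),\\
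\Psi(y,a)&=\max\{f(y)-f(z),\ g_i(y)\ (i\in I)\}+\mu\Big(\sum_jd_{Z_j}(y)+R(y,a)\Big).
\end{aligned}
$$
For $y$ near $z$ and $a\in K_\beta$,
$$
\rho_{p-(a,0)}(y)\le R(y,a),\qquad g_i(y)<0\quad(i\notin I).\tag{3}
$$

**Lemma 3.2.** (a) *If $z$ is not strongly stationary for $\partial_{\rm lin}$, there are $\varepsilon>0$ and a 1-Lipschitz curve $(y,a):[0,\varepsilon]\to\mathbb R^n\times K_\beta$ starting at $(z,0)$, with $a$ nondecreasing and $\Phi(y(t),a(t))\le-\varepsilon t$.*

(b) *If $z$ is not FJ strongly stationary for $\partial_{\rm lin}$, the same holds with $\Psi$ in place of $\Phi$.*

(c) *If $h$ and $F$ are directionally differentiable at $z$, and $z$ is not strongly stationary for $\partial_\diamond$, then in* (a) *one can take $a(t)=ta$ with $a\in\mathbb Q^l$.*

*Proof.* (a) The function $\Phi$ is the maximum of
$$
f(y)-f(z)+\langle\lambda^g,g_I(y)\rangle+\langle\lambda^h,h(y)\rangle-\langle\lambda^G,G(y)+r-a\rangle-\langle\lambda^H,H(y)+s\rangle
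$$
over a box of multipliers. Every multiplier in this box obeys the sign conditions of Definition 2.3, except possibly $\lambda^G_\beta\ge0$.

By Theorem 2.2(a), each element of $\partial_{\rm lin}\Phi(z,0)$ has the form $(v,\lambda^G)$ for such a multiplier, with $v$ in the sum of Definition 2.3 and $\lambda^f=1$. For $K=\mathbb R^n\times K_\beta$, membership in $-K^\circ$ means $v=0$ and $\lambda^G_\beta\ge0$. This is excluded, so Lemma 3.1 applies.

(b) The hypothesis implies $0\notin\partial_{\rm lin}(\pm h_j)(z)$. By Theorem 2.2(b), a nonnegative multiple of a subgradient of $d_{Z_j}$ therefore lies in some $\partial_{\rm lin}(\lambda_j^hh_j)(z)$. Now argue as in (a), with $\lambda^f+\sum_i\lambda_i^g=1$ in place of $\lambda^f=1$.

(c) Replace each component $\varphi$ of $(f,g)$ by $\varphi_0(y)=\varphi(z)+\varphi^\diamond(z;y-z)$. Replace each component of $(h,F)$ by $\varphi_0(y)=\varphi(z)+\varphi'(z;y-z)$. In both cases $\varphi_0(y+v)-\varphi_0(y)\le\varphi^\diamond(z;v)$, so $\partial_\diamond\varphi_0(z)\subseteq\partial_\diamond\varphi(z)$.

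Thus (a) applies to the new data, and the corresponding function $\Phi_0$ is negative at some $(z+u,a)$ with $a\in K_\beta$. By homogeneity and continuity we may take $a$ rational and $\|(u,a)\|\le1$. Since
$$
\limsup_{t\downarrow0}\Phi(z+tu,ta)/t\le\Phi_0(z+u,a)<0,
$$
the curve $(z+tu,ta)$ has the required properties. □

**Theorem 3.3.** *For all locally Lipschitz data, $\Sigma_{\rm lin}\in\mathcal E_{2l}$ and $\Sigma^0_{\rm lin}\in\mathcal E_l$. If $h,G,H$ are directionally differentiable, then $\Sigma^0_\diamond\in\mathcal G_l$.*

*Proof.* For each $p\in\Sigma_{\rm lin}$ choose a minimizer $z$ as in Definition 2.4. Choose an integer $\mu$ and an open ball $U\ni z$, with rational center and radius, on which (1) holds. Take a curve from Lemma 3.2(a), with $\varepsilon\le1$ rational and so small that $y(t)$ stays in $U$ and satisfies (3).

There are countably many tuples $(\beta,\mu,U,\varepsilon)$. Let $E$ be the set of parameters with a given tuple. Take $p,p'\in E$ with minimizers $z,z'$, and let $(y,a)$ be the curve chosen for $p$. Put
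$$
c(t)=p-(a(t),0),\qquad\Delta=|c(t)-p'| .
$$
The residual $\rho_p(y)$ is 1-Lipschitz in $p$. Hence (1) for $p'$, evaluated at $y(t)$, gives
$$
f(z')\le f(z)+\Phi(y(t),a(t))+\mu\Delta\le f(z)-\varepsilon t+\mu\Delta .
$$
The pairs in $\beta$ are also biactive at $z'$, so $F(z')+p'+(a(t),0)\in\mathcal C$. Therefore $\rho_p(z')\le\Delta$, and (1) for $p$, evaluated at $z'$, gives $f(z)\le f(z')+\mu\Delta$. Adding the two inequalities, we find
$$
\operatorname{dist}(c(t),E)\ge\frac{\varepsilon t}{2\mu}.\tag{4}
$$
Thus $E$ has exits. The component $s$ is constant along $c$, so the section of $E$ at $s=0$ has exits too.

For the last assertion use Lemma 3.2(c) and add the rational vector $a$ to the tuple. By (4), $a\ne0$. Split the section of $E$ into countably many pieces of Euclidean diameter at most $\varepsilon\|a\|$. For $r,r'$ in one piece write $r-r'=ta+w$ with $w\perp a$. Exchanging the points if necessary, we have $0\le t\le\varepsilon$, and (4) gives $t\le2\mu|w|/\varepsilon$. The piece is therefore a Lipschitz graph over a subset of $a^\perp$, and its defining function has a Lipschitz extension to $a^\perp$. □

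**Theorem 3.4.** *Let the data be locally Lipschitz and fix $s$. For almost every $r$, every local minimizer of* MPEC$(r,s)$ *that satisfies* (DIP) *is FJ strongly stationary for $\partial_{\rm lin}$.*

*Proof.* Fix index sets $I,\beta$, an integer $\mu\ge1$, a rational $\varepsilon>0$ and a closed rational ball $U$. Let $E$ be the set of $r$ for which there are $z\in U\cap\Omega(r,s)$ and a 1-Lipschitz curve $(y,a):[0,\varepsilon]\to U\times K_\beta$ starting at $(z,0)$ such that:

(i) $z$ minimizes $f$ on $U\cap\Omega(r,s)$;

(ii) the pairs in $\beta$ are biactive at $z$, and (2) holds on $U$;

(iii) the right side of (2), at the point $y(t)$ and the parameter $(r-a(t),s)$, is at most $-\varepsilon t$.

By Lemma 3.2(b) and (3), countably many such sets cover all $r$ for which the assertion fails. All the conditions other than (i) are closed in $(r,z,y,a)$, with the uniform topology on curves. Condition (i) is Borel, because the minimum value is lower semicontinuous in $r$. Hence $E$ is analytic, and so Lebesgue measurable.

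Let $r\in E$. Suppose that $r'=r-a(t)-b$ also lies in $E$, with minimizer $z'$, where $b\in K_\beta$ and $|b|<\varepsilon t/\mu$. Since $r-r'\in K_\beta$, we have $z'\in\Omega(r,s)$, so $f(z')\ge f(z)$. Then (2) for $r'$, evaluated at $y(t)$, gives $0\le-\varepsilon t+\mu|b|$, a contradiction.

If $\beta=\emptyset$, this shows that $E$ is empty. Otherwise, near each of its points, a section of $E$ parallel to $\mathbb R^\beta$ misses a cube of side $\varepsilon t/\mu$ at distance at most $t$, for all small $t$. These sections are null by the density theorem, and Fubini's theorem finishes the proof. □

## 4. Examples

To realize a prescribed set we need exit curves that depend on a parameter in a Lipschitz way. Since we shall take countable unions, the dimension of the parameter must not depend on $\varepsilon$. The coding below resembles the embeddings of ultrametric spaces in [9].

**Lemma 4.1.** *Let a nonempty bounded set $E\subset\mathbb R^d$ escape from $T$ with constant $\varepsilon$. Then there are a bounded set $X\subset\mathbb R^{d+1}$ and a Lipschitz map $\Gamma:\mathbb R^{d+1}\times\mathbb R\to\mathbb R^d$, nonincreasing and 2-Lipschitz in its last variable, such that $\Gamma(X,0)=E$ and*
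$$
\operatorname{dist}(\Gamma(x,t),T)\ge\varepsilon t/2\qquad(x\in X,\ 0\le t\le\varepsilon).
$$

*Proof.* Put $\eta=\varepsilon/4$. Choose an even integer $b\ge4$ with $(2b/\eta+1)^d\le(b/2)^{d+1}$, and let $\tau_j=\varepsilon b^{-j}$ for $j\ge0$.

*Step 1: rounding.* Let $c$ be the curve starting at $p\in E$. Choose $v_j=v_j(p)\in\eta\tau_j\mathbb Z^d$ so that the coordinates of $e_j=c(\tau_j)-v_j$ lie in $[\eta\tau_j,2\eta\tau_j)$. Let $e$ interpolate the values $e(\tau_j)=e_j$ linearly, with $e(0)=0$. Then $e$ is nondecreasing and $4\eta$-Lipschitz, and $|e(t)|\le2\eta t$. So $c-e$ starts at $p$, is nonincreasing and 2-Lipschitz, passes through $v_j$ at time $\tau_j$, and has distance at least $\varepsilon t/2$ from $T$.

For each triple $(j,v_j,v_{j+1})$ that occurs, fix one of the corresponding arcs on $[\tau_{j+1},\tau_j]$. Let $c_p$ be the concatenation of the fixed arcs belonging to the sequence $(v_j(p))$. It has all the properties just listed. In addition, its restriction to $[\tau_j,\tau_0]$ depends only on $v_0,\dots,v_j$.

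*Step 2: coding.* Label the finitely many values of $v_0$ by distinct vectors $\delta_0\in\mathbb Z^{d+1}$. Given $v_j$, the point $v_{j+1}$ lies in $v_j+[0,2\tau_j]^d$, so it has at most $(2b/\eta+1)^d$ possible values. Label these by distinct digits $\delta_{j+1}\in\{0,\dots,b/2-1\}^{d+1}$. Put
$$
x_p=\sum_{j\ge0}\delta_jb^{-j},\qquad X=\{x_p:p\in E\}.
$$
Let $p\ne p'$. Since $v_j(p)\to p$, their sequences first differ at some index $j$, and then $|x_p-x_{p'}|\ge b^{-j}/2$. If $j\ge1$, the two curves agree on $[\tau_{j-1},\tau_0]$ and differ by at most $2\tau_{j-1}$ elsewhere. If $j=0$, their difference is bounded because $E$ is bounded. Hence, for some $L$,
$$
|c_p(t)-c_{p'}(t)|\le L|x_p-x_{p'}| .
$$
Extend the curves by constants outside $[0,\varepsilon]$, and set
$$
\Gamma_i(x,t)=\inf_{p\in E}\{c_{p,i}(t)+L|x-x_p|\}.
$$
Then $\Gamma(x_p,t)=c_p(t)$, and $\Gamma$ has the required properties. □

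**Example 4.2.** *Let $S\subseteq\mathbb R^{2l}$ be a countable union of sets $E$, each of which escapes from $E-\mathcal C$. There is a locally Lipschitz program with $n=4l+2$ and without $g,h$ such that:*

(a) *for every $p$, every local minimizer is MPEC-calm and satisfies* (DIP);

(b) *for every $p\in S$, some local minimizer is not FJ strongly stationary for $\partial_C$.*

We may assume that the sets $E$ are nonempty and bounded. First consider one of them. Apply Lemma 4.1 with $T=E-\mathcal C$, and let $L\ge1$ be a Lipschitz constant of $\Gamma$ in $x$. For $(x,t,u)\in\mathbb R^{2l+1}\times\mathbb R\times\mathbb R^{2l}$ define
$$
F(x,t,u)=u-\Gamma(x,t),\qquad f(x,t,u)=-t+\frac{2L}\varepsilon\big(\operatorname{dist}(x,X)+|u|\big).\tag{5}
$$
For $p\in E$, the point $z_p=(x_p,0,0)$ satisfies $F(z_p)+p=0$ and $f(z_p)=0$.

Clearly $f\ge0$ when $t\le0$. If $(x,t,u)\in\Omega(p)$ and $0<t\le\varepsilon$, then $\Gamma(x,t)-u\in T$. Lemma 4.1 gives
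$$
\varepsilon t/2\le L\operatorname{dist}(x,X)+|u|,
$$
so again $f\ge0$. Thus $z_p$ is a local minimizer at which all pairs are biactive.

Every Clarke subgradient of $f$ has $t$-component $-1$. Every Clarke subgradient of $F_i$ has nonnegative $t$-component, and its $u$-component is the $i$th unit vector. In Definition 2.3, the $t$-component therefore forces $\lambda^f=0$, and the $u$-component then forces $\lambda^G=\lambda^H=0$. This proves (b) for one set.

For countably many sets, translate the corresponding sets $\overline X$ into the interiors of a locally finite family of disjoint balls. Join the functions $f$ and $\Gamma$ by smooth cutoffs in $x$ that equal one near each $\overline X$. Nothing changes near the points $z_p$, and $F$ keeps the form $u-\Gamma(x,t)$.

It remains to check (a). Any point $y$ can be made feasible by changing $u$ by $\rho_p(y)$, which gives (1) at every local minimizer. Likewise, $(y,\zeta)$ can be moved into the intersection occurring in (DIP) by a step of size at most $|F(y)+p-\zeta|+\operatorname{dist}(\zeta,\mathcal C)$. Locally, each $|F_i(y)+p_i-\zeta_i|$ is at most a constant times the distance to its zero set. This gives (DIP).

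**Example 4.3.** *For the same $S$, there is a program with $S\subseteq\Sigma_M$, without $g,h$, in which $G$ and $H$ are coordinate functions.*

In Example 4.2 use $v=u-\Gamma(x,t)$ as a variable in place of $u$. Then $F=v$. Local minimizers are preserved, and they are MPEC-calm as before. From any point near $z_p$, the new objective decreases at unit rate along
$$
\tau\mapsto\big(x,\ t+\tau,\ v+\Gamma(x,t)-\Gamma(x,t+\tau)\big).
$$
Hence every proximal subgradient $\omega$ at such a point satisfies
$$
\omega_t+\min_{c\in[0,2]^{2l}}\langle\omega_v,c\rangle\le-1 .
$$
This inequality passes to Mordukhovich subgradients at $z_p$. Strong stationarity would require $\omega_t=0$ and $\omega_v\ge0$, so it fails.

**Example 4.4.** *For every $S\in\mathcal G_l$, there is a program with $S\subseteq\Sigma^0_C$, without $g,h$, in which $G$ and $H$ are coordinate functions.*

Let $E$ be a Lipschitz graph in a direction $a\ge0$. There is $\varepsilon>0$ with $\operatorname{dist}(r+ta,E)\ge\varepsilon t$ for all $r\in E$ and $t\ge0$. On $\mathbb R^l\times\mathbb R^l$ put $G=v$, $H=w$, $m(w)=\min_iw_i$ and
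$$
f(v,w)=-m(w)+\varepsilon^{-1}\operatorname{dist}(m(w)a-v,E).
$$
Let $r\in E$. A point of $\Omega(r,0)$ has $m(w)=0$, or else $m(w)>0$ and $v=-r$. In both cases $f\ge0$. So $(-r,0)$ is a minimizer, and it is MPEC-calm as in Example 4.2.

The function $f$ decreases at unit rate along every line of direction $(a,\mathbf 1)$. Hence none of its Clarke subgradients is nonnegative, and strong stationarity fails. Countably many such objectives are joined by cutoffs in one additional variable.

**Example 4.5.** *Let $l\ge2$, let $b\ge3$ be an integer, and let*
$$
A_b=\Big\{\sum_{j\ge1}\delta_jb^{-j}:\ \delta_j\in\{1,\dots,b-1\}\Big\}.
$$
*Then $A_b^l$ has exits, and $A_b^{2l}$ escapes from $A_b^{2l}-\mathcal C$.*

The set $A_b$ misses all intervals $(ib^{-j},ib^{-j}+b^{-j-1})$ with $i\in\mathbb Z$ and $j\ge0$. For $x\in\mathbb R$, let $m_j(x)$ be the midpoint of such an interval that satisfies $x-2b^{-j}<m_j(x)\le x-b^{-j}$. For $\pi\in\{0,1\}$ set
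$$
c_x^\pi(t)=m_j(x)\qquad\text{if }b^{-j-1}\le t\le b^{-j}\text{ and }j\equiv\pi\pmod 2 .
$$
Interpolate linearly between these intervals and put $c^\pi_x(0)=x$. On $[0,1/b]$ this function is nonincreasing and $3b$-Lipschitz. On the displayed intervals its distance from $A_b$ is at least $t/(2b)$, and every $t\in(0,1/b]$ lies in such an interval for one of the two parities.

For $A_b^l$, move $r_1$ by $c^0$ and $r_2$ by $c^1$, and keep the other coordinates fixed. At each time one of the two coordinates is at distance at least $t/(2b)$ from $A_b$.

For $A_b^{2l}$, move $r_1,s_1$ by $c^0$ and $r_2,s_2$ by $c^1$. At each time both coordinates of one pair are that far from $A_b$, whereas a point of $A_b^{2l}-\mathcal C$ has a coordinate in $A_b$ in every pair. Slowing the curves by the factor $3b$ proves both assertions.

The next example shows that no linear space of shifts of dimension less than $l$ suffices for strong stationarity almost everywhere.

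**Example 4.6.** *If $P\subset\mathbb R^{2l}$ is a subspace with $\dim P<l$, then $P\subseteq\Sigma_C$ for some program with linear data.*

Since $\dim P^\perp>l$, the projection of $P^\perp$ onto some coordinate pair, say the first, is surjective. Choose $\nu\in P^\perp$ with first pair $(1,-1)$. Take $\nu^\perp\supseteq P$ as the space of variables $(\xi,\eta)$, let $F$ be the inclusion, and put
$$
f=-\xi_1+|\nu|\sum_{i\ge2}(\xi_i+\eta_i).
$$
Then $f\ge0$ on $\nu^\perp\cap\mathcal C$, so $-p$ is a minimizer for each $p\in P$. It is MPEC-calm by Hoffman's error bound, applied to each polyhedral branch. It is not strongly stationary, because $f$ is negative at the nonnegative vector of $\nu^\perp$ with $\xi_1=\eta_1=1$ and all other entries zero.

The last example adapts the digit constructions of Whitney [16] and Kaufman [8].

**Example 4.7.** *Let $l\ge2$ and $1\le k<\infty$. There is a program without $g,h$, with $F\in C^k$ and $f$ Lipschitz, such that for every $p\in\mathbb R^{2l}$ some local minimizer is not FJ strongly stationary for $\partial_C$. If $l\ge3$, the objective can be linear.*

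*Step 1: the constraints.* Choose $N$ with $b=2^N>3^k$. Let $X$ be the product of $2lN$ middle-thirds Cantor sets. Its cubes of level $j\ge1$ have side $3^{-j}$ and are at least $3^{-j}$ apart. Label the $b^{2l}$ children $Q$ of each cube bijectively by digits $\delta(Q)\in\{0,\dots,b-1\}^{2l}$.

By rescaling one smooth function, choose for each cube $Q$ of level $j$ a function $0\le\psi_Q\le1$ that equals one within distance $3^{-j-2}$ of $Q$ and vanishes at distance $3^{-j-1}$ or more. Functions of the same level have disjoint supports. If $\psi_Q(x)>0$, then $\psi_{Q'}(x)=1$ for every ancestor $Q'$ of $Q$. Hence, for each $x$, at most one of the numbers $\psi_Q(x)$ differs from $0$ and $1$.

Let $\chi\in C^k(\mathbb R)$ equal $1$ on $(-\infty,0]$, equal $0$ on $[1,\infty)$, and be a polynomial with rational coefficients on $[0,1]$. Define
$$
F_0(x,t)=Mt\mathbf 1+\sum_{j\ge1}b^{-j}\chi(3^jt)\sum_{Q\text{ of level }j}\psi_Q(x)\delta(Q).
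$$
The $j$th term has $C^k$ norm $O((3^k/b)^j)$. Thus $F_0\in C^k$, and we can fix an integer $M$ for which all components of $\partial F_0/\partial t$ are positive. Also $F_0(X,0)=[0,1]^{2l}$.

For $t>0$, only the finitely many levels with $3^{-j}>t$ contribute. The coordinates of $F_0(x,t)$ therefore lie in a field $\mathbb Q(t,\theta)$, where $\theta$ is the possible nonintegral value of $\psi_Q(x)$. This field has transcendence degree at most two. If also $\operatorname{dist}(x,X)\le t/9$, all contributing values $\psi_Q(x)$ are $0$ or $1$, and the coordinates lie in $\mathbb Q(t)$.

*Step 2: algebraically independent shifts.* Put $f=-t$ if $l\ge3$, and $f=-t+9\operatorname{dist}(x,X)$ if $l=2$. Let $p\in[-1,0]^{2l}$ have algebraically independent coordinates over $\mathbb Q$. Choose $x_p\in X$ with $F_0(x_p,0)=-p$.

At any feasible point, at least $l$ coordinates of $F_0$ agree with those of $-p$. By Step 1 this is impossible where $f<0$. So $(x_p,0)$ is a minimizer, and all pairs are biactive there. Since $\partial f/\partial t=-1$ and $\partial F_0/\partial t>0$, the $t$-component in Definition 2.3 forces every multiplier to vanish.

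*Step 3: all shifts.* Choose inductively a dense sequence $(c_\nu)$ in $\mathbb R^{2l}$ whose coordinates, taken all together, are algebraically independent. This is possible because only countably many reals are algebraic over a countable field. Add a variable $x_0$ and put $F=F_0(x,t)+c(x_0)$, where $c$ is smooth and equals $c_\nu$ near the integer $\nu$.

Fix any $p$. Suppose that $m$ of the vectors $c_\nu$ each have coordinates that are algebraically dependent over $\mathbb Q(p)$. The field generated by these vectors and $p$ has transcendence degree at least $2lm$ and at most $2l+(2l-1)m$. Hence $m\le2l$.

Infinitely many $\nu$ satisfy $p+c_\nu\in(-1,0)^{2l}$. For one of them the coordinates of $p+c_\nu$ are therefore algebraically independent, and Step 2 applies near $x_0=\nu$.

## 5. Exceptional sets for nonsmooth MPEC

We can now describe exactly which sets of one-sided shifts are contained in an exceptional set.

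**Theorem 5.1.** *Let $S\subseteq\mathbb R^l$, and let $\partial$ be any of $\partial_{\rm lin},\partial_M,\partial_\diamond,\partial_C$. The following are equivalent.*

(a) *$S\subseteq\Sigma^0_\partial$ for some locally Lipschitz program with $l$ complementarity pairs.*

(b) *$S\in\mathcal E_l$.*

*The program in* (a) *can be chosen with $4l+2$ variables, without $g,h$, and so that MPEC-calmness and* (DIP) *hold at every local minimizer for every shift.*

*Proof.* Theorem 3.3 shows that (a) implies (b). For the converse, by Example 4.2 it suffices to show that $E\times\{0\}$ escapes from $(E\times\{0\})-\mathcal C$ whenever $E$ has exits.

Given an exit curve $c$, use the curve $(c(t),-t\mathbf 1)$. Consider its distance to a point $(r'-\xi,-\eta)$ with $r'\in E$ and $(\xi,\eta)\in\mathcal C$. If some $\eta_i=0$, the distance is at least $t$. Otherwise $\xi=0$, and the distance is at least $\operatorname{dist}(c(t),E)\ge\varepsilon t$. □

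**Theorem 5.2.** *Consider locally Lipschitz programs with $l$ pairs in which $h,G,H$ are directionally differentiable. A set $S\subseteq\mathbb R^l$ is contained in $\Sigma^0_\partial$ for one of them if and only if*

(a) *$S\in\mathcal G_l$, when $\partial$ is $\partial_\diamond$ or $\partial_C$;*

(b) *$S\in\mathcal E_l$, when $\partial$ is $\partial_{\rm lin}$ or $\partial_M$.*

*In both cases one can omit $g,h$ and take $G,H$ to be coordinate functions.*

*Proof.* Necessity follows from Theorem 3.3. Sufficiency in (a) is Example 4.4. Sufficiency in (b) follows from Example 4.3 and the preceding proof. □

**Corollary 5.3.** *For locally Lipschitz data and each of the four subdifferentials, the sets $\Sigma^0_\partial\subset\mathbb R^l$ and $\Sigma_\partial\subset\mathbb R^{2l}$ are null and meagre. If $l=1$, then $\Sigma_\partial^0$ is countable. If $l\ge2$, the two sets can have Hausdorff dimensions $l$ and $2l$, respectively. In case* (a) *of Theorem 5.2, the largest possible dimension of $\Sigma^0_\partial$ is $l-1$.*

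*Proof.* The first two assertions follow from Theorem 3.3 and Proposition 2.6. The self-similar set $A_b^d$ has dimension $d\log(b-1)/\log b$, so $\bigcup_{b\ge3}A_b^d$ has dimension $d$. By Example 4.5, we can apply Theorem 5.1 to this union for $d=l$, and Example 4.2 for $d=2l$. The last assertion holds because a Lipschitz graph over a hyperplane has dimension $l-1$. □

For simultaneous shifts of $G$ and $H$, the corollary gives the sharp dimension when $l\ge2$. We do not claim a full characterization of the sets $\Sigma_\partial$.

Finally, we ask whether (DIP) can be dropped from the Michel-Penot version of Theorem 3.4.

**Theorem 5.4.** (a) *Let $l=1$, let the data be locally Lipschitz, and fix $s$. For all but countably many $r$, every local minimizer of* MPEC$(r,s)$ *is FJ strongly stationary for $\partial_\diamond$.*

(b) *For each $l\ge2$ and each finite $k\ge1$, there is a program with Lipschitz objective and $C^k$ constraints such that, for every $(r,s)$, some local minimizer is not FJ strongly stationary for $\partial_\diamond$.*

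*Proof.* Part (b) follows from Example 4.7. For (a) we use a fixed point argument in the manner of Halkin [5].

Let $z$ be a local minimizer that is not FJ strongly stationary for $\partial_\diamond$. Ioffe [6] proved the Fritz John rule with $\partial_\diamond$ for finitely many Lipschitz equality and inequality constraints. The pair is therefore biactive at $z$, since otherwise it reduces locally to one equality. Put
$$
\varphi=(f-f(z),\ g_I,\ -(H+s)),\qquad\psi=(h,\ G+r).
$$
Let $\mathcal A$ be the compact convex set of matrix pairs $(A,B)$ whose rows are Michel-Penot subgradients at $z$ of the components of $\varphi$ and $\psi$. Let $e_*$ be the last unit vector in the target space of $\psi$. For $(A,B)\in\mathcal A$, our assumption says that
$$
A^T\lambda+B^T\nu=0,\quad\lambda\ge0,\quad\langle\nu,e_*\rangle\le0\quad\Longrightarrow\quad(\lambda,\nu)=0 .
$$
Taking $\lambda=0$ and choosing the sign of $\nu$, we see that $B$ is surjective. Motzkin's theorem then gives $u$ with $Au<0$ and $Bu=e_*$.

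This solvability is stable under small changes of $(A,B)$ and of the right-hand sides. By compactness there are $C,\eta>0$ such that, for all $(A,B)\in\mathcal A$ and $|e|,|e'|\le\eta$, the set
$$
\{u:\ \|u\|\le C,\quad Au+e\le-\eta\mathbf 1,\quad Bu+e'=e_*\}\tag{6}
$$
is nonempty.

For a scalar Lipschitz function $\omega$, the distance of $(\omega(z+\tau u)-\omega(z))/\tau$ from the interval $\langle\partial_\diamond\omega(z),u\rangle$ tends to zero as $\tau\downarrow0$. The convergence is uniform on $\|u\|\le C$ by equicontinuity. Hence, for all small $\tau>0$ and all such $u$, the set
$$
\{(A,B,e,e'):\ (A,B)\in\mathcal A,\ |e|,|e'|\le\eta,\ (\varphi,\psi)(z+\tau u)=\tau(Au+e,\ Bu+e')\}\tag{7}
$$
is nonempty.

The multifunctions (6) and (7) have closed graphs and compact convex values. Kakutani's theorem, applied to their product, gives a point $y_\tau=z+\tau u$ with $\|u\|\le C$, $\varphi(y_\tau)<0$ and $\psi(y_\tau)=\tau e_*$. For all small $\tau$ we thus have
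$$
y_\tau\in\Omega(r-\tau,s),\qquad f(y_\tau)<f(z).\tag{8}
$$

Assign to $r$ an open rational ball $U\ni z$ on which $z$ is minimal, and a rational $\delta>0$ such that (8) holds with $y_\tau\in U$ for $0<\tau<\delta$. Suppose that $r-\tau$, with $0<\tau<\delta$, is assigned the same $(U,\delta)$, and let $z'$ be its minimizer. Since $z'$ is biactive, it belongs to $\Omega(r,s)$. Therefore
$$
f(z)\le f(z')\le f(y_\tau)<f(z),
$$
which is impossible. The values of $r$ with a given $(U,\delta)$ are thus $\delta$-separated, and there are only countably many in all. □

**Remark 5.5.** Example 4.7 is impossible with $k=\infty$. For $F\in C^\infty$ and without $g,h$, Sard's theorem gives MPEC-LICQ at all feasible points for almost every $p$; compare [12]. All local minimizers are then MPEC-calm, and Corollary 5.3 applies.
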